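\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{bm,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{A Short Proof of the Error Formulas for Quantum Machine Learning with Sampling Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A quantum reservoir is trained on finitely many inputs, each measured with finitely many shots. Hu and Gao computed the resulting training and generalization errors from a Gaussian approximation of the data and a replica calculation. We give a short rigorous proof of their formulas in the same Gaussian model. Rotating one feature into another yields an exact identity for a single scalar random variable, which forces that variable to concentrate. Two sum rules then give both errors. For $N$ inputs the relative error is $O(1/\sqrt{N(1-\gamma)})$, where $1/(1-\gamma)$ is the overfitting factor. The implied constant is absolute, so the result holds for every noise spectrum, shot number and target, and for vanishing regularization on both sides of the interpolation threshold.
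\end{abstract}

\maketitle

\section{Introduction}

In quantum reservoir computing, a fixed quantum system turns a classical input into measurement frequencies, and only a linear readout of these frequencies is trained. Its accuracy is limited by the number $N$ of training inputs and the number $S$ of shots per input. Eigentask Analysis \cite{hu2023} describes the effect of $S$ when $N$ is infinite. Hu and Gao \cite{hugao} obtained the average training and generalization errors when both are finite, and used them to explain why noisy eigentasks should be discarded. They first replace the data by Gaussian data with the same two moments. They then use a Gibbs measure with sources, the replica trick, a replica-symmetric ansatz and six saddle point equations at large $N$.

Formulas of this type have a long history in classical ridge regression \cite{sollich,canatar}. Rigorous versions rest on random matrix theory \cite{dobriban,hastie,jacot}, on Gaussian min-max comparison \cite{hanxu}, or on dimension-free estimates for products of resolvents \cite{chengmontanari,misiakiewicz}. Recent work treats general spectral filters \cite{stark,cheng}. Many of these results allow non-Gaussian features or hold with high probability, which we do not attempt. The closest rigorous statement is that of Jacot \emph{et al.}~\cite{jacot}. It treats both average errors for Gaussian data through the Stieltjes transform, with bounds that diverge as the regularization vanishes.

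Shorter derivations use the cavity method \cite{simon,clark}, but take for granted that certain random quantities can be replaced by constants. Our argument is closest to that of Simon \emph{et al.}~\cite{simon}. From it we take the reduction to single modes by symmetry, the removal of one feature at a time, and a conservation law for the trace. The quantity that must concentrate is a quadratic form $F$, known in communication theory as the signal-to-interference ratio of the optimal linear receiver. Tse and Hanly found its large-system limit \cite{tse}, and its exact law is known for complex Gaussian vectors \cite{gao}.

Our contribution is an exact integration by parts identity for $F$, Eq.\,(\ref{eq:stein}), in which the self-consistent equation of the replica theory appears evaluated at the random variable $F$ itself. One choice of test function then locates $F$ and bounds its fluctuations at once. The general ideas of obtaining such identities from infinitesimal rotations, and moment bounds from such identities, belong to Stein's method \cite{meckes,chatterjee}. The proof needs no smallest-eigenvalue estimate, no local law, no comparison theorem and no differentiation of an approximate formula. Its tools are Gaussian integration by parts, the Sherman--Morrison formula and H\"older's inequality.

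Sec.\,\ref{sec:setup} fixes the model, Sec.\,\ref{sec:errors} states the theorem, and Sec.\,\ref{sec:learning} applies it to the truncation of eigentasks. Appendices \ref{apx:reduce}--\ref{apx:errors} contain the whole proof.

\section{Eigentasks of a Quantum Learning System}
\label{sec:setup}

An input $\bm u\sim p(\bm u)$ prepares a state $\hat\rho(\bm u)$, which is measured with a POVM $\{\hat M_k\}_{k\in[K]}$. The outcome probabilities are $x_k(\bm u)=\Tr(\hat M_k\hat\rho(\bm u))$, and $S$ independent shots give the frequencies $\bm X(\bm u)$. Put $\mathbf G=\E_{\bm u}[\bm x\bm x^T]$, assumed invertible, and $\mathbf V=\E_{\bm u}[\mathrm{diag}(\bm x)-\bm x\bm x^T]$. Choose a $\mathbf G$-orthonormal basis of solutions of $\mathbf V\bm r^{(k)}=\beta_k^2\mathbf G\bm r^{(k)}$, in order of increasing $\beta_k^2$, starting with $\bm r^{(1)}=(1,\dots,1)^T$ and $\beta_1=0$. The \textit{eigentasks} \cite{hu2023} are the orthonormal functions $y^{(k)}=\bm r^{(k)}\cdot\bm x$. Their measured values are $Y_k=\bm r^{(k)}\cdot\bm X$.

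Write the target as $f^\star=\sum_k a_ky^{(k)}+f_\bot$, with $f_\bot$ orthogonal to all eigentasks and $\E[f^{\star2}]=1$. Averaging over the input and the shots gives
\begin{equation}
Y_1=1,\quad \E[Y_jY_k]=s_k\delta_{jk},\quad \E[Y_kf^\star]=a_k,
\label{eq:moments}
\end{equation}
where $s_k=1+\beta_k^2/S$.

In the \textit{Gaussian model}, the vector $(Y_2,\dots,Y_K,f^\star)$ is replaced by a Gaussian vector with the same mean and covariance. This is the approximation made in Appendix B4 of Ref.\,\cite{hugao}. There the residuals $\bm w\cdot\bm Y-f^\star$ of arbitrarily many weight vectors $\bm w$ are taken to be jointly Gaussian. Choosing $\bm w=\bm 0$ and the coordinate vectors shows that the two assumptions coincide.

\section{Training and Generalization Error}
\label{sec:errors}

The dataset $\mathcal D$ consists of $N$ independent copies $(\bm Y^{(n)},f^{\star(n)})$ of $(\bm Y,f^\star)$. Define
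\begin{align}
\epsilon_t(\bm w)&=\frac1N\sum_{n=1}^N\big(\bm w\cdot\bm Y^{(n)}-f^{\star(n)}\big)^2,\\
\epsilon_g(\bm w)&=\E\big[(\bm w\cdot\bm Y-f^\star)^2\big].
\end{align}
For $\lambda>0$, the trained weights $\bm w^\ast$ minimize $N\epsilon_t(\bm w)+\lambda|\bm w|^2$. As in Appendix E of Ref.\,\cite{hugao}, the penalty acts on the eigentask weights. The average errors are $E_t=\E_{\mathcal D}[\epsilon_t(\bm w^\ast)]$ and $E_g=\E_{\mathcal D}[\epsilon_g(\bm w^\ast)]$. Let $\kappa>0$ and $\gamma\in[0,1)$ be determined by
\begin{equation}
\kappa=\lambda+\kappa\sum_{k>1}\frac{s_k}{Ns_k+\kappa},\quad
\gamma=\sum_{k>1}\frac{Ns_k^2}{(Ns_k+\kappa)^2},
\label{eq:kappa}
\end{equation}
and set
\begin{equation}
B=\E[f_\bot^2]+\sum_ka_k^2\,
\frac{\big(\frac{\beta_k^2}{S}+\frac\kappa N\big)^2+\frac{\beta_k^2}{S}}
{\big(1+\frac{\beta_k^2}{S}+\frac\kappa N\big)^2}.
\label{eq:B}
\end{equation}

\begin{theorem}
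In the Gaussian model, suppose that $\Delta:=N(1-\gamma)\ge144$. Then
\begin{align}
E_g&=\frac{B}{1-\gamma}\,\big(1+O(\Delta^{-1/2})\big),\label{eq:Eg}\\
E_t&=\frac{\lambda^2}{\kappa^2}\,\frac{B}{1-\gamma}\,\big(1+O(\Delta^{-1/2})\big).\label{eq:Et}
\end{align}
The implied constants do not depend on $N$, $K$, $S$, $\lambda$, the $\beta_k$ or the target.
\end{theorem}

These are Eqs.\,(11)--(14) of Ref.\,\cite{hugao}, with an error bound in place of the large-$N$ saddle point approximation. We add three remarks on their scope.

First, the theorem includes the limit $\lambda\to0$. If $N>K-1$, Eq.\,(\ref{eq:kappa}) gives $\kappa\le\lambda+\kappa(K-1)/N$. Hence $\kappa\to0$, $\gamma\to(K-1)/N$ and $\lambda/\kappa\to1-(K-1)/N$. If $N<K-1$, then $\kappa$ has a positive limit and $\lambda/\kappa\to0$, which is the interpolation phase. In both cases $\Delta$ decreases as $\lambda\downarrow0$, so Eqs.\,(\ref{eq:Eg}) and (\ref{eq:Et}) hold uniformly once its limit is at least $144$. The limiting errors are those of the minimum-norm least squares solution. Indeed, $\bm w^\ast$ converges to that solution with increasing norm, and $|\bm w|\le1+\epsilon_g(\bm w)^{1/2}$, so monotone and dominated convergence apply.

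Second, $\Delta$ has to be large. For $\lambda\to0$ and $N>K+1$, the classical formula for Gaussian least squares with an intercept is $E_g=B(N+1)(N-2)/[N(N-K-1)]$. As $N\to\infty$ with $\Delta=N-K+1$ fixed, its ratio to $B/(1-\gamma)$ tends to $\Delta/(\Delta-2)$.

Third, the Gaussian assumption of Ref.\,\cite{hugao} cannot simply be omitted. Let $u$ be uniform on $[K]$, and measure $\hat\rho(u)=|u\rangle\langle u|$ in the computational basis. Then all $\beta_k$ vanish, $f_\bot=0$, and $|\bm w|^2=\E_u[(\bm w\cdot\bm y)^2]$. As $\lambda\to0$, the trained function equals $f^\star$ on the sampled inputs and vanishes elsewhere. The true error is therefore $(1-1/K)^N$. For $N=2K\to\infty$ it tends to $e^{-2}$, although $B=0$ and $\Delta=K+1$.

\section{Eigentask Learning}
\label{sec:learning}

Eigentask Learning trains on the first $K_L$ eigentasks only. The theorem applies with the others absorbed into $f_\bot$. For $\lambda\to0$ and $\Delta=N-K_L+1\ge144$, it gives
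\begin{equation}
E_g=\frac{N\big(1+O(\Delta^{-1/2})\big)}{N-K_L+1}
\bigg(1-\sum_{k\le K_L}\frac{a_k^2}{s_k}\bigg).
\label{eq:trunc}
\end{equation}
This is Eq.\,(16) of Ref.\,\cite{hugao}. The denominator printed there is $N-K_L-1$, and the difference lies within the error term.

The same formula holds for any $K_L$ eigentasks that include the constant one. When all $a_k^2$ are equal, its leading term is thus smallest for the least noisy ones. For a general target, adding the next eigentask lowers the leading term exactly when
\begin{equation}
\frac{a_{K_L+1}^2}{s_{K_L+1}}>\frac{1-\sum_{k\le K_L}a_k^2/s_k}{N-K_L+1}.
\end{equation}
This is the balance that Ref.\,\cite{hugao} approximates to estimate the best truncation. The error in Eq.\,(\ref{eq:trunc}) is uniform. So for large $N$, minimizing its leading term over $K_L\le N/2$ minimizes $E_g$ over that range up to a factor $1+O(N^{-1/2})$.

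\section{Discussion}

Within the Gaussian model, the accuracy of the replica formulas is governed by the single number $\Delta=N(1-\gamma)$. The proof shows why. It is the slope of the self-consistent equation in the variable $\log F$, and so it acts as the restoring force in Eq.\,(\ref{eq:stein}).

Two questions are left open here. The least squares example suggests that the true relative error is $O(1/\Delta)$, while we prove $O(\Delta^{-1/2})$. Also, the counterexample in Sec.\,\ref{sec:errors} shows that some reservoirs are far from their Gaussian model, while the simulations of Ref.\,\cite{hugao} indicate that others are close to it. A criterion in terms of the encoding circuit would be useful.

\onecolumngrid
\appendix

\section{Transform to Independent Features}
\label{apx:reduce}

Throughout, $\ve=\Delta^{-1/2}\le1/12$ and all implied constants are absolute. For a random scalar or vector $\xi$ we write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

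Put $\mu=N/\kappa$, $s_0=0$ and $L_k=s_k\mu/(1+s_k\mu)$. Then Eq.\,(\ref{eq:kappa}) reads
\begin{equation}
n(\mu)=N,\quad\text{where}\quad n(x)=\lambda x+\sum_{k>1}\frac{s_kx}{1+s_kx},
\qquad\text{and}\qquad N\gamma=\sum_{k>1}L_k^2 .
\end{equation}
The function $n$ increases from $0$ to $\infty$, so $\mu$ exists and is unique. Subtracting the two equations gives
\begin{equation}
\Delta=\lambda\mu+\sum_{k>1}L_k(1-L_k).
\label{eq:Delta}
\end{equation}

Let $Z_k=Y_k/\sqrt{s_k}$ and $b_k=a_k/\sqrt{s_k}$ for $k\ge1$. By Eq.\,(\ref{eq:moments}), $f^\star-\sum_{k\ge1}b_kZ_k$ is a centered Gaussian variable uncorrelated with the $Z_k$. Hence $f^\star=\sum_{k=0}^Kb_kZ_k$, where $Z_1=1$, the variables $Z_0,Z_2,\dots,Z_K$ are independent standard Gaussians, and $b_0^2=\E[f_\bot^2]+\sum_{k\ge1}a_k^2(1-1/s_k)$. The fraction in Eq.\,(\ref{eq:B}) equals $1-s_k^{-1}+s_k^{-1}(1+s_k\mu)^{-2}$, so
\begin{equation}
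B=\sum_{k=0}^K\frac{b_k^2}{(1+s_k\mu)^2}.
\label{eq:Bb}
\end{equation}

Let $z_k\in\mathbb R^N$ list the $N$ training values of $Z_k$, and define
\begin{equation}
M=\lambda I+\sum_{k=0}^Ks_kz_kz_k^T,\qquad \alpha=M^{-1}\sum_{k=0}^Kb_kz_k .
\end{equation}
The normal equations are solved by $w_k^\ast=\sqrt{s_k}\,z_k\cdot\alpha$, and the vector of training residuals is $-\lambda\alpha$. Therefore
\begin{equation}
\epsilon_t=\frac{\lambda^2}{N}|\alpha|^2,\qquad
\epsilon_g=\sum_{k=0}^K(b_k-s_k\,z_k\cdot\alpha)^2 .
\label{eq:errs}
\end{equation}

Neither error changes if we apply one independent, uniformly random orthogonal matrix to all the $z_k$. We may thus assume that the $z_k$ are independent, that $z_1$ is uniform on the sphere of radius $\sqrt N$, and that the others are standard Gaussian. For every $k$ and every fixed vector $v$ we then have
\begin{equation}
\E(z_k\cdot v)^2=|v|^2,\qquad \E(z_k\cdot v)^4\le3|v|^4 .
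\label{eq:iso}
\end{equation}

Both errors are also unchanged by $(b_k,z_k)\to(-b_k,-z_k)$. Since $z_k$ is symmetric, $E_t$ and $E_g$ are quadratic forms in $\bm b$ that are even in each coordinate. So they are diagonal, as is Eq.\,(\ref{eq:Bb}). \emph{It suffices to prove the theorem when $\bm b$ is a coordinate vector.}

\section{Concentration from a Rotation Identity}
\label{apx:rotation}

For a set $J$ of indices, let $M_J$ be $M$ without the terms $k\in J$. For $F>0$ put $R(F)=\max(F/\mu,\mu/F)$. Then
\begin{equation}
\frac1{R(F)}\le\frac{1+s\mu}{1+sF}\le R(F)\qquad\text{for all }s\ge0 .
\label{eq:ratio}
\end{equation}

\begin{lemma}
If $j\in J$ and $|J|\le2$, then $\|R(z_j^TM_J^{-1}z_j)-1\|_8=O(\ve)$ and $\|M_J^{-1}z_j\|_8=O(\ve\mu)$.
\end{lemma}

The rest of this appendix proves the lemma. Let $z$ be a standard Gaussian vector independent of $(z_k)_{k\notin J}$. Set
\[
v=M_J^{-1}z,\qquad F=z\cdot v,\qquad R=R(F),\qquad
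q_k=z_k\cdot v,\qquad \ell_k=s_kz_k^TM_J^{-1}z_k\quad(k\notin J).
\]
Here $0\le\ell_k\le1$, because $M_J\succeq s_kz_kz_k^T$. Expanding $\Tr(M_J^{-1}M_J)$ and $v^TM_Jv$ gives
\begin{equation}
\lambda\Tr M_J^{-1}+\sum_{k\notin J}\ell_k=N,\qquad
\lambda|v|^2+\sum_{k\notin J}s_kq_k^2=F .
\label{eq:cons}
\end{equation}
We use the increasing $C^1$ test function $\psi(F)=\operatorname{sgn}(F-\mu)\,R(R-1)^{15}$. It satisfies
\begin{equation}
|\psi(F)|+F\psi'(F)=2R(R-1)^{15}+15R^2(R-1)^{14}\le17R^2(R-1)^{14}.
\label{eq:psi}
\end{equation}
Since $|z|^2/\Tr M_J\le F\le|z|^2/\lambda$ and $N\ge144$, all moments of $R$ of order below $72$ are finite. The functions differentiated below are $C^1$ away from $z=0$, and they and their derivatives are bounded by $R^{17}$ times a polynomial in $|z|$ and the $|z_k|$. This justifies both integrations by parts.

\subsection{The identity}

Fix $k\in\mathcal I:=\{2,\dots,K\}\setminus J$. The rotation $(z,z_k)\to(z\cos t+z_k\sin t,\;z_k\cos t-z\sin t)$ preserves the joint law, so derivatives at $t=0$ have mean zero. Denote them by a dot. From $\dot z=z_k$, $\dot z_k=-z$ and $\dot M_J=-s_k(zz_k^T+z_kz^T)$ we get
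\begin{equation}
\dot F=2q_k(1+s_kF),\qquad
s_k\dot q_k=(1+s_kF)\ell_k-s_kF+s_k^2q_k^2 .
\end{equation}
Applying this to the function $\psi(F)\,s_kq_k/(1+s_kF)$ gives
\begin{equation}
\E\bigg[\psi(F)\bigg(\frac{s_kF}{1+s_kF}-\ell_k+\frac{s_k^2q_k^2}{1+s_kF}\bigg)\bigg]
=2\,\E\big[\psi'(F)\,s_kq_k^2\big].
\label{eq:rot}
\end{equation}
Gaussian integration by parts in $z$, applied to the vector field $\lambda\psi(F)v$, gives
\begin{equation}
\E\big[\psi(F)\,(\lambda F-\lambda\Tr M_J^{-1})\big]=2\,\E\big[\psi'(F)\,\lambda|v|^2\big].
\label{eq:ibp}
\end{equation}
Sum Eq.\,(\ref{eq:rot}) over $k\in\mathcal I$, add Eq.\,(\ref{eq:ibp}), and use Eq.\,(\ref{eq:cons}). The result is
\begin{equation}
\boxed{\;\E\big[\psi(F)\,(n(F)-N+\theta)\big]
=2\,\E\Big[\psi'(F)\Big(\lambda|v|^2+\sum_{k\in\mathcal I}s_kq_k^2\Big)\Big]
\le2\,\E\big[F\psi'(F)\big],\;}
\label{eq:stein}
\end{equation}
where
\[
\theta=\sum_{k\in\mathcal I}\frac{s_k^2q_k^2}{1+s_kF}+\ell_1-\sum_{k\in J,\;k>1}\frac{s_kF}{1+s_kF},
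\]
and $\ell_1$ is read as $0$ if $1\in J$. The first sum is at most $\sum_{k\in\mathcal I}s_kq_k^2/F\le1$, and the last has at most two terms. Hence $|\theta|\le2$.

\subsection{Moment bounds}

Since $N=n(\mu)$,
\[
n(F)-N=\Big(\frac F\mu-1\Big)\bigg[\lambda\mu+\sum_{k>1}L_k(1-L_k)\,\frac{1+s_k\mu}{1+s_kF}\bigg].
\]
By Eqs.\,(\ref{eq:Delta}) and (\ref{eq:ratio}), the bracket is at least $\Delta/R$ if $F\ge\mu$, and it is at least $\Delta$ if $F\le\mu$. In both cases $\psi(F)(n(F)-N)\ge\Delta(R-1)^{16}$. Now Eqs.\,(\ref{eq:stein}) and (\ref{eq:psi}) and H\"older's inequality give
\[
\Delta\,\|R-1\|_{16}^{16}\le34\,\E\big[R^2(R-1)^{14}\big]\le34\,\|R\|_{16}^2\,\|R-1\|_{16}^{14}.
\]
Thus $\|R-1\|_{16}\le6\ve(1+\|R-1\|_{16})$. As $6\ve\le1/2$, this means
\begin{equation}
\|R-1\|_{16}\le12\ve .
\label{eq:R}
\end{equation}

Let $\E_z$ denote the average over $z$ alone. Given $M_J$, the vector $v$ is centered Gaussian, and
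\[
\E_z|v|^2=\Tr M_J^{-2}=\tfrac12\operatorname{Var}_z(F)\le\E_z(F-\mu)^2 .
\]
Gaussian moments and Jensen's inequality give $\E_z|v|^{16}=O((\E_z|v|^2)^8)=O(\E_z(F-\mu)^{16})$. Since $|F-\mu|\le\mu(R-1)$, we obtain $\|v\|_{16}=O(\ve\mu)$. Taking $z=z_j$ proves the lemma for $j\ne1$.

For $j=1$, write $z_1=\sqrt N\,z/|z|$ and $R'=\max(|z|^2/N,N/|z|^2)$. Then $\|R'-1\|_{16}\le12/\sqrt N\le12\ve$, by Eq.\,(\ref{eq:R}) in the case $M_J=NI$, where $\mu=1$ and $\Delta=N$. We have $R(z_1^TM_J^{-1}z_1)\le RR'$ and $|M_J^{-1}z_1|\le R'|v|$, so the Cauchy--Schwarz inequality gives both bounds in $L^8$. \hfill$\square$

\section{Training and Generalization Errors from Two Sum Rules}
\label{apx:errors}

Let $\bm b$ be the $j$-th coordinate vector, $0\le j\le K$. Then $\alpha=M^{-1}z_j$ and $B=(1+s_j\mu)^{-2}$. Write
\[
M_k=M_{\{k\}},\qquad F_k=z_k^TM_k^{-1}z_k,\qquad R_k=R(F_k),\qquad
p_k=z_k\cdot\alpha,\qquad A=\mu^2B/\Delta .
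\]
The Sherman--Morrison formula states that
\begin{equation}
M_J^{-1}z_k=\frac{M_{J\cup\{k\}}^{-1}z_k}{1+s_kz_k^TM_{J\cup\{k\}}^{-1}z_k}\qquad(k\notin J).
\label{eq:SM}
\end{equation}
Take $k=j$, and apply Eq.\,(\ref{eq:ratio}), the Cauchy--Schwarz inequality and the lemma. This gives
\begin{equation}
\|M_J^{-1}z_j\|_4=O(\ve\mu\sqrt B)=O(\sqrt A)\qquad(j\notin J,\ |J|\le1).
\label{eq:size}
\end{equation}

\subsection{Removing one feature}

Fix $k\ne j$, and put $\alpha'=M_k^{-1}z_j$ and $g=z_k\cdot\alpha'$. The vector $\alpha'$ is independent of $z_k$. So Eqs.\,(\ref{eq:iso}) and (\ref{eq:size}) give $\|g\|_2=\|\alpha'\|_2$ and $\|g\|_4=O(\sqrt A)$. From Eq.\,(\ref{eq:SM}) and $M_k\alpha=z_j-s_kp_kz_k$ we have
\[
p_k=\frac{g}{1+s_kF_k},\qquad \alpha'-\alpha=s_kp_k\,M_k^{-1}z_k .
\]
In particular $s_k|p_k|\le|g|/F_k\le R_k|g|/\mu$. By H\"older's inequality and the lemma,
\begin{align*}
\|(1+s_k\mu)p_k-g\|_2&\le\|R_k-1\|_4\,\|g\|_4=O(\ve\sqrt A),\\
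\|\alpha'-\alpha\|_2&\le\mu^{-1}\|R_k\|_8\,\|g\|_4\,\|M_k^{-1}z_k\|_8=O(\ve\sqrt A).
\end{align*}
Hence $(1+s_k\mu)\|p_k\|_2=\|\alpha\|_2+O(\ve\sqrt A)$. Squaring, with $\|\alpha\|_2=O(\sqrt A)$ from Eq.\,(\ref{eq:size}), yields
\begin{equation}
\E\,p_k^2=\frac{\E|\alpha|^2+O(\ve A)}{(1+s_k\mu)^2}\qquad(k\ne j).
\label{eq:pk}
\end{equation}

\subsection{The sum rules}

Let $h=1/(1+s_jF_j)$. By Eq.\,(\ref{eq:SM}), $\alpha=hM_j^{-1}z_j$ and $1-s_jp_j=h$. Expanding $\alpha^TM_j\alpha$, and using Eq.\,(\ref{eq:errs}), we get two exact relations:
\begin{equation}
\lambda|\alpha|^2+\sum_{k\ne j}s_kp_k^2=h^2F_j,\qquad\qquad
\epsilon_g=h^2+\sum_{k\ne j}s_k^2p_k^2 .
\label{eq:rules}
\end{equation}
By Eq.\,(\ref{eq:ratio}), both $h^2/B$ and $h^2F_j/(\mu B)$ lie between $R_j^{-3}$ and $R_j^3$. By the lemma, both have mean $1+O(\ve)$.

We now average Eq.\,(\ref{eq:rules}) and insert Eq.\,(\ref{eq:pk}). This produces the sums of $L_k(1-L_k)$ and of $L_k^2$ over $k\ne j$. Since $L_0=0$, they differ from the sums over $k>1$ by at most $1=\ve^2\Delta$. By Eq.\,(\ref{eq:Delta}), the first relation multiplied by $\mu$ becomes
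\[
\Delta\,\E|\alpha|^2+O(\ve\Delta A)=\mu^2B\,(1+O(\ve))=\Delta A\,(1+O(\ve)).
\]
So $\E|\alpha|^2=A(1+O(\ve))$. With $\mu=N/\kappa$ and $\Delta=N(1-\gamma)$, this gives
\[
E_t=\frac{\lambda^2}{N}\,\frac{\mu^2B}{\Delta}\,(1+O(\ve))
=\frac{\lambda^2}{\kappa^2}\,\frac{B}{1-\gamma}\,(1+O(\ve)).
\]
The second relation then gives
\[
E_g=\Big(B+\frac{B}{\Delta}\big(N\gamma+O(1)\big)\Big)(1+O(\ve))
=\frac{B}{1-\gamma}\,(1+O(\ve)).
\]
These are Eqs.\,(\ref{eq:Et}) and (\ref{eq:Eg}), and the theorem is proved. \hfill$\square$

\end{document}
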